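# Bayesian Deep Ensembles at Finite Width via Coupled Baselearners

Claude

*Autonomous unpublished manuscript*

## Abstract

He, Lakshminarayanan and Teh showed that a modified deep ensemble returns posterior samples. Their result needs infinite width and squared error loss, and its prior is the Gaussian process (GP) of the Neural Tangent Kernel (NTK), which is not the prior of the network. We remove all three restrictions. We place the ensemble members on a two-dimensional grid, correlate their initialisations, and average the loss gradients of neighbours during anchored gradient descent. We treat multilayer perceptrons of fixed depth with a bounded analytic activation, whose width $m$ is at least polynomial in the number of data points. With probability $1-\epsilon$, the trained weights of every central member lie within $\epsilon$ of an exact sample from the Bayesian posterior of the finite network. The ensemble size is polylogarithmic in $m/\epsilon$. The theorem covers both cross-entropy and squared error, and for cross-entropy $\epsilon$ can be exponentially small in the width.

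## 1 Introduction

Let $\{(x_n,y_n)\}_{n=1}^N$ be a training set with inputs $\mathcal X\subset\mathbb R^d$ and targets $\mathcal Y$. Let $f(x,\theta)\in\mathbb R^C$ be a neural network (NN) with parameters $\theta\in\mathbb R^p$. Write $\ell_n(v)$ for the negative log-likelihood of $y_n$ given the output $v$. The prior $\theta\sim\mathcal N(0,I_p)$ leads to the posterior

$$\Pi(d\theta)\propto e^{-\mathcal L(\theta)-|\theta|^2/2}\,d\theta,\qquad \mathcal L(\theta)=\sum_{n=1}^N\ell_n(f(x_n,\theta)).\tag{1}$$

A *Bayesian neural network* (BNN) predicts by averaging over $\Pi$. A deep ensemble [2] averages over a few NNs, called *baselearners*, trained by gradient descent from random initialisations. We ask when the second average can stand in for the first.

The closest earlier answer is due to He et al. [1, Corollary 1]. They add a random untrainable function to each baselearner, and prove that the trained output becomes a sample from a GP posterior whose prior kernel is the NTK. This holds for squared error in the infinite width limit. Even there, the limit differs from that of (1).

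Later work keeps these restrictions. Calvo-Ordoñez et al. [3] justify the linearisation under observation noise, and Zanger et al. [4] transfer the construction to random network distillation. For general losses, Wilson et al. [5] leave the link to a posterior open. Plenk et al. [6] find, in a Gaussian approximation, that the ensemble covariance falls short of the posterior covariance. Finite width bounds for trained NNs [7, 8] are polynomial in the width and compare with a GP. Such comparisons face a barrier, since already at initialisation the Gaussian approximation rate $1/m$ cannot in general be improved [9].

In this work we change how baselearners are initialised and how they share gradients. Training remains deterministic after initialisation, and all layers are trained. We prove that the resulting weights sample (1) itself, with an error that can be smaller than any power of the width. We know of no earlier guarantee of this kind for an ensemble trained by gradient descent. Randomise-then-optimise methods need a Metropolis or importance correction for nonlinear models [10]. Repulsive ensembles [11] are justified by a many-particle limit. Tiwary et al. [12] use large width to prove log-Sobolev inequalities for BNN posteriors, which concern stochastic samplers.

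Our method joins two existing ideas. The first is to anchor each baselearner at a draw from the prior [13, 14]. The second is the *dimensional reduction* of Parisi and Sourlas [15]: the value at one point of the solution to a randomly forced elliptic equation in the plane follows a Gibbs law. Building on [16], Albeverio et al. [17, Theorem 4] proved this for the Laplacian when the total potential is convex. Our contribution is to make this mechanism work for the non-convex loss of a deep NN, with few baselearners.

## 2 NTK Background

We use a multilayer perceptron (MLP) with $L$ hidden layers of width $m$ in the NTK parameterisation, recalled in Appendix A. Two kernels appear as $m\to\infty$. Under the prior, $f(\cdot,\theta)$ converges in finite-dimensional distributions to $\mathcal{GP}(0,\mathcal K)$, where $\mathcal K$ is the *NNGP kernel* [18]. The product $\nabla_\theta f(x,\theta)\nabla_\theta f(x',\theta)^\top$ converges to the NTK $\Theta(x,x')$ [19].

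A wide NN trained on squared error from an initial function $f_0$ converges to

$$f_0(x)+\Theta_{x\mathcal X}\Theta_{\mathcal X\mathcal X}^{-1}\big(\mathcal Y-f_0(\mathcal X)\big),\tag{2}$$

see [20]. The randomness in (2) has covariance $\mathcal K$, while the update uses $\Theta$. This mismatch prevents (2) from being a posterior sample. Training only the last layer replaces $\Theta$ by $\mathcal K$ [20, 21]. The NTKGP method of [1] raises the covariance of $f_0$ to $\Theta$.

## 3 Proposed modification to obtain posterior samples at finite width

Let $k(z)=e^{-\pi|z|^2}$ for $z\in\mathbb R^2$. Given a mesh $h\le1$ and a length $\rho$, we index the baselearners by

$$\mathcal G=h\mathbb Z^2\cap[-2\rho,2\rho]^2,\qquad K=|\mathcal G|.$$

Those in $\mathcal G_0=\mathcal G\cap[-\rho,\rho]^2$ are called *central*. We draw centred, jointly Gaussian initialisations with

$$\operatorname{Cov}(\theta_a^0,\theta_{a'}^0)=k(a-a')\,I_p,\tag{3}$$

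so each baselearner on its own is initialised as usual. We then iterate

$$\theta_a^{t+1}=\theta_a^t-\gamma\Big[\theta_a^t-\theta_a^0+h^2\sum_{a'\in\mathcal G}k(a-a')\nabla\mathcal L(\theta_{a'}^t)\Big].\tag{4}$$

After a linear change of variables this is gradient descent on a single objective (Appendix B.3).

To see why the grid is two-dimensional, note that in the plane $\int k(z)F(k(z))\,dz=\int_0^1F(s)\,ds$. Extend (3) to all points of the plane. The Gaussian interpolation formula for covariances then gives

$$\int k(z)\,\mathbb E\big[\nabla_\theta f(x,\theta^0_0)\nabla_\theta f(x',\theta^0_z)^\top\big]dz=\operatorname{Cov}\big(f(x,\theta^0_0),f(x',\theta^0_0)\big).$$

Averaging over neighbours thus turns the tangent kernel into the prior covariance, at every width. This only motivates the method. The theorem below identifies the whole law.

**Assumptions.** Fix $B\ge1$ and let $\mathbb S=\{\zeta\in\mathbb C:|\operatorname{Im}\zeta|<2/B\}$. All inputs satisfy $|x|\le\sqrt d$. The activation $\phi$ extends holomorphically to $\mathbb S$ with $|\phi|\le B$, as tanh, erf and the sigmoid do for suitable $B$. The losses fall under one of two cases.

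- **(a) Classification.** Each $\ell_n\ge0$ is convex, has $\ell_n(0)\le B$, and extends holomorphically to $\mathbb S^C$ with $|\nabla\ell_n|\le B$.
- **(b) Regression.** $\ell_n(v)=|v-y_n|^2/(2\sigma^2)$, with $|y_n|\le B$ and $\sigma\ge1/B$.

Softmax cross-entropy satisfies (a) with $B=\max(3,\log C)$, because $|\sum_je^{v_j}|\ge\cos(1)\sum_j|e^{v_j}|$ when all $|\operatorname{Im}v_j|\le1$. Unless stated otherwise, constants depend only on $L$, $C$, $B$ and the weight and bias scales. We write $\lesssim$ for an inequality up to such a constant.

**Theorem 1.** *There are constants $c_0,c_1$ with the following property. Let $\epsilon\in(0,1/2]$ and $\Lambda=c_1\log(m/\epsilon)$. Suppose that*

$$m\ge c_0N^2\log(2N)\,(N^2+\Lambda)\ \text{ in case (a)},\qquad m\ge c_0N^6\Lambda^9\ \text{ in case (b)}.\tag{5}$$

*Run (3)–(4) with $\rho=2\Lambda^{3/2}$, $h=\Lambda^{-(L+3)/2}/c_0$ and $\gamma=1/(c_0N)$, so that $K=O(\Lambda^{L+6})$. Then the ensemble can be coupled with vectors $(\theta_a^\star)_{a\in\mathcal G_0}$, each of law exactly $\Pi$, such that with probability at least $1-\epsilon$,*

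$$|\theta_a^t-\theta_a^\star|\le\epsilon\qquad\text{and}\qquad\sup_{|x|\le\sqrt d}|f(x,\theta_a^t)-f(x,\theta_a^\star)|\le\epsilon$$

*for all $a\in\mathcal G_0$ and all $t\ge2\Lambda/\gamma$.*

The norm on the weights is the unnormalised Euclidean norm. For fixed $N$ and large $m$, condition (5) allows $\epsilon=e^{-\Omega(m)}$ in case (a) and $\epsilon=e^{-\Omega(m^{1/9})}$ in case (b). The ensemble size and the number of steps are then polynomial in $m$.

The theorem follows from four propositions, all proved in Appendix B.

### 3.1 A continuum of baselearners

Call $V\in C^2(\mathbb R^p)$ *admissible* if $\nabla V$ is bounded and $-\frac1{30}I\preceq\nabla^2V\preceq\kappa I$ for some $\kappa\ge1$. Put $\Pi_V(d\theta)\propto e^{-V(\theta)-|\theta|^2/2}d\theta$ and $\mu=(2+\log\kappa)^{-1/2}$. Let $\eta$ be the centred Gaussian field on $\mathbb R^2$ with covariance $k(z-z')I_p$. From now on we take $\theta_a^0=\eta(a)$.

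**Proposition 1.** *For admissible $V$, the equation*

$$\Phi(z)=\eta(z)-\int k(z-y)\nabla V(\Phi(y))\,dy\tag{6}$$

*has a solution whose law is invariant under the isometries of the plane and which satisfies $\Phi(z)\sim\Pi_V$ for every $z$.*

This is a version of the dimensional reduction in [15, 17]. We give a direct proof because we need a different kernel, as well as a bound on how $\Phi$ depends on the noise.

To pass to the grid, write $g(z)=\nabla V(\Phi(z))$ and define the quadrature error

$$\mathcal Q(z)=\int k(y)g(z+y)\,dy-h^2\sum_{y\in h\mathbb Z^2}k(y)g(z+y).$$

**Proposition 2.** *Run (4) with an admissible $V$ in place of $\mathcal L$, and with $0<\gamma\le1/(1+4\kappa)$. The iterates converge, and $|\theta_a^t-\theta_a^\infty|\le4\sqrt K\|\nabla V\|_\infty e^{-\gamma t/2}$. For $a\in\mathcal G_0$,*

$$\mathbb E|\theta_a^\infty-\Phi(a)|\le3000\,\kappa^4\Big(\mathbb E|\mathcal Q(0)|+\|\nabla V\|_\infty e^{-\mu\rho/2}\Big).$$

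### 3.2 Handling the non-convex NN loss

The NN loss is not admissible in general. We show that it agrees with an admissible function on a set that contains the training paths and almost all of the posterior mass. The next two propositions assume the setting of Theorem 1, with $c_0$ and then $c_1$ large enough.

**Proposition 3.** *There are an open set $\mathcal A$ and an admissible $V$, with $\kappa\lesssim N$ and $\|\nabla V\|_\infty\le\sqrt m$, such that $V=\mathcal L$ on $\mathcal A$ and:*

1. *$\Pi(\mathcal A^c)\le e^{-\Lambda}$ and $\Pi_V(\mathcal A^c)\le e^{-\Lambda}$;*
2. *with probability at least $1-Ke^{-\Lambda}$, the iterations (4) for $\mathcal L$ and for $V$ coincide and never leave $\mathcal A$;*
3. *$f(x,\cdot)$ has Lipschitz constant $\lesssim1$ on each unit ball centred in $\mathcal A$, for all $|x|\le\sqrt d$.*

Neighbouring baselearners start at distance of order $h\sqrt p$, so a Lipschitz estimate of $\mathcal Q$ would need a mesh polynomially small in the width. We prove instead that, with high probability, every neuron is holomorphic in the grid coordinate on a strip of inverse polylogarithmic width. This gives the following bound.

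**Proposition 4.** *For the $V$ of Proposition 3, $\mathbb E|\mathcal Q(0)|\lesssim m^2e^{-\Lambda}$.*

### 3.3 Comparison of predictive distributions

Wide BNN posteriors converge to NNGP posteriors [22], so Theorem 1 also identifies our infinite width limit.

**Corollary 1.** *Fix the data, set $\epsilon=1/m$, and let $m\to\infty$. On any finite test set, the output of a trained central baselearner converges in law to the posterior under the prior $\mathcal{GP}(0,\mathcal K)$.*

| Method | Layers trained | Likelihood | Law of a baselearner | Width |
|---|---|---|---|---|
| Deep ensemble [2, 20] | All | Gaussian | Not a posterior in general | Infinite |
| Last layer [20, 21] | Final | Gaussian | NNGP posterior | Infinite |
| NTKGP [1] | All | Gaussian | NTKGP posterior | Infinite |
| Theorem 1 | All | Gaussian or categorical | BNN posterior $\Pi$, up to $\epsilon$ | Finite |

Proposition 2 of [1] orders the limiting predictive covariances as $\Sigma_{\rm NTKGP}\succeq\Sigma_{\rm RP}\succeq\Sigma_{\rm NNGP}$, where RP denotes randomised prior ensembles. The last term is the limit of the BNN posterior. Corollary 1 shows that our ensemble attains it while training all layers.

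The gap between the two ends is real. For $C=1$, the posterior variance at $x$ under a GP prior $F$ is

$$\min_v\big\{\operatorname{Var}(F(x)-v^\top F(\mathcal X))+\sigma^2|v|^2\big\}.$$

Hence $\Sigma_{\rm NTKGP}(x,x)>\Sigma_{\rm NNGP}(x,x)$ whenever $\Theta-\mathcal K$ is strictly positive definite on $\mathcal X\cup\{x\}$. In that case NTKGP ensembles stay a fixed distance from the BNN posterior as the width grows.

### 3.4 Ensemble algorithm

**Algorithm 1 (coupled ensemble).**

1. Form the $K\times K$ matrix $S_{aa'}=h^2k(a-a')$.
2. Draw independent $\tilde\theta_a\sim\mathcal N(0,I_p)$ and set $\theta_a^0=h^{-1}\sum_{a'}(S^{1/2})_{aa'}\tilde\theta_{a'}$.
3. Apply (4) for $\lceil2\Lambda/\gamma\rceil$ steps. Each step needs one loss gradient per baselearner.
4. Return the central baselearners and average their predictive distributions.

The algorithm uses no additive function and no target noise. For classification it trains on cross-entropy directly. By Theorem 1, each averaged class probability estimates the BNN posterior predictive probability with bias at most $2\epsilon$. Independent repetitions reduce the variance at the usual Monte Carlo rate.

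## 4 Discussion

We have shown that a deep ensemble trained by gradient descent can sample the posterior of its own finite-width model. Compared with [1], the likelihood need not be Gaussian, the prior is that of the network, and the error can be far below that of a GP limit.

There are costs. Our baselearners must exchange gradients, while those of [1] train independently. The constants are large and we report no experiments, so we make no claim about small ensembles. The proof does not cover ReLU activations or non-convex losses such as the heteroscedastic Gaussian loss. It also needs a width polynomial in $N$.

We have not optimised the exponents in (5). It would be useful to know the smallest width at which Theorem 1 holds, and in particular whether width proportional to $N$ suffices.

## Appendix A. Recap of the NTK parameterisation and Gaussian tools

The parameters are $\theta=(W^l,b^l)_{l\le L+1}$, and

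$$u^1=\frac{\sigma_W}{\sqrt d}W^1x+\sigma_bb^1,\qquad u^{l+1}=\frac{\sigma_W}{\sqrt m}W^{l+1}\phi(u^l)+\sigma_bb^{l+1},\qquad f=u^{L+1}.\tag{7}$$

By Cauchy's estimates, $\phi'$ and $\phi''$ are bounded on $\{|\operatorname{Im}\zeta|\le1/B\}$, and $\nabla^2\ell_n$ is bounded on $\mathbb R^C$. We write $\|\cdot\|$ for operator and Hilbert space norms, $|\cdot|_q$ for $\ell^q$ norms, and $\odot$ for the entrywise product. The constant $c$ may change from line to line.

We use four standard facts.

**(G1)** If $\theta\sim\mathcal N(0,I_p)$ and $\mathbb P(\theta\in\mathcal E)\ge1/2$, then $\mathbb P(\operatorname{dist}(\theta,\mathcal E)\ge t)\le e^{-t^2/2}$ [23].

**(G2)** A standard Gaussian matrix $W$ with at most $m$ rows and columns has $\mathbb E\|W\|\le2\sqrt m$ and $\mathbb P(\|W\|>3\sqrt m)\le2e^{-m/2}$ [23].

**(G3)** Let $\mathsf W$ be white noise over $\mathfrak H=L^2(\mathbb R^2;\mathbb R^p)$. Its Malliavin derivative $D$, with domain $\mathbb D^{1,2}$, is closed, obeys the chain rule, and satisfies $\mathbb E[F\,\mathsf W(\psi)]=\mathbb E\langle DF,\psi\rangle$. If $F_t\to F$ in $L^2$ and $\sup_t\mathbb E\|DF_t\|^2<\infty$, then $F\in\mathbb D^{1,2}$ and $DF_t\to DF$ weakly. If $F$ has chaos expansion $\sum_nI_n(f_n)$, then $DF(y)=\sum_nnI_{n-1}(f_n(\cdot,y))$ [24, §1.2]. We write $D_\psi F=\langle DF,\psi\rangle$.

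**(G4)** If $F\in\mathbb D^{1,2}$ and $\|DF\|\le s$ almost surely, then $\mathbb P(|F-\mathbb EF|>t)\le2e^{-t^2/(2s^2)}$ [25].

All lattice sums below are bounded one coordinate at a time, using $s\sum_{j\in\mathbb Z}F(x+js)\le s\max F+\int F$ for unimodal $F\ge0$. For example, $h^2\sum_{a\in h\mathbb Z^2}k(a)\le4$, so $0\preceq S\preceq4I$.

## Appendix B. Proofs

### B.1 Decay of the Green function

Let $r(y)=2e^{-2\pi|y|^2}$, so that $\int r=\int r^2=1$ and $r*r=k$. Let $\mathsf R$ be convolution with $r$. Define $r_z:\mathbb R^p\to\mathfrak H$ by $r_zv=r(\cdot-z)v$, so that $r_z^*\psi=(\mathsf R\psi)(z)$.

Let $\nu$ be either Lebesgue measure or $h^2$ times counting measure on $h\mathbb Z^2$. Let $H(y)$ be a measurable field of symmetric matrices with $-\frac1{30}I\preceq H\preceq\kappa I$. The operator $\int r_yr_y^*\,\nu(dy)$ has the same norm as convolution with $k$ on $L^2(\nu)$, which is at most 4. We may therefore define

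$$\mathsf T=\Big(I+\int r_yH(y)r_y^*\,\nu(dy)\Big)^{-1},\qquad G(z',z)=r_{z'}^*\mathsf Tr_z,$$

and $\|\mathsf T\|\le2$. The resolvent identities read

$$k(z'-z)I-G(z',z)=\int k(z'-y)H(y)G(y,z)\,\nu(dy)=\int G(z',y)H(y)k(y-z)\,\nu(dy).\tag{8}$$

**Lemma 1.** $\|G(z',z)\|\le30\kappa^2e^{-\mu|z'-z|}$.

*Proof.* We use exponential weights, following Combes and Thomas [26]. We may assume that $H$ has compact support, because truncating $H$ to growing balls gives operators $\mathsf T$ that converge strongly.

Fix $\omega\in\mathbb R^2$ with $|\omega|=\mu\le1$, and put

$$k_\omega(y)=e^{\omega\cdot y}k(y)=e^{\mu^2/(4\pi)}k\big(y-\omega/(2\pi)\big).$$

Each translate or reflection of $k_\omega$ has supremum and $L^2(\nu)$ norm at most 2. Let $\mathsf C$ be convolution with $k_\omega$ on $L^2(\nu)$. Its Fourier symbol $s(\xi)$ is $e^{\mu^2/(4\pi)}e^{-\pi|\xi|^2-i\omega\cdot\xi}$ in the Lebesgue case. In the lattice case it is the sum of this expression over $\xi+h^{-1}\mathbb Z^2$. In both cases $|s|\le5$.

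Terms with $|\omega\cdot\xi|\le\pi/3$ have real part at least half their modulus. The other terms have $|\xi|>\pi/(3\mu)$, so their moduli sum to at most $7e^{-\pi^3/(18\mu^2)}\le1/(3\kappa)$. Hence

$$\operatorname{Re}s\ge\frac{|s|}2-\frac1{2\kappa}\ge\frac{|s|^2}{10}-\frac1{2\kappa}.\tag{9}$$

For a unit vector $v_0$, put $u(y)=e^{\omega\cdot(y-z)}G(y,z)v_0$ and $v=k_\omega(\cdot-z)v_0$. By (8) and the compact support of $H$, we have $u\in L^2(\nu)$ and $u+\mathsf CHu=v$.

Split $H=H_+-H_-$ into positive and negative parts. Put $u_\pm=H_\pm u$ and $X=\|\mathsf Cu_+\|=\|\mathsf C^*u_+\|$. Then $\langle u_+,u\rangle\ge\|u_+\|^2/\kappa$ and $\|u_-\|\le\|u\|/30$. Pairing the equation with $u_+$ and using (9) gives

$$\frac{\|u_+\|^2}{2\kappa}+\frac{X^2}{10}\le\|u_+\|\|v\|+\frac{X\|u\|}{30}.$$

Thus $X^2\le5\kappa\|v\|^2+X\|u\|/3$, and so $X\le\sqrt{5\kappa}\|v\|+\|u\|/3$. The equation also gives $\|u\|\le\|v\|+X+\|u\|/6$. Together these yield $\|u\|\le13\sqrt\kappa$.

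Finally, (8) and Cauchy–Schwarz give $|u(z')|\le2+2\kappa\|u\|\le30\kappa^2$. Choose $\omega$ in the direction of $z'-z$. ∎

### B.2 Proof of Proposition 1

**Existence.** Realise $\eta(z)=\int r(z-y)\,\mathsf W(dy)$. Consider fields $w$ such that $w(z)$ is a fixed square-integrable functional of the noise shifted by $z$. They form a Hilbert space with squared norm $\mathbb E|w(0)|^2$. On this space $\mathsf R$ is a self-adjoint contraction, being an even average of unitary shifts.

For $\gamma=1/(1+\kappa)$, consider the map

$$w\mapsto(1-\gamma)w-\gamma\mathsf R\nabla V(\eta+\mathsf Rw).$$

It acts on differences as $(1-\gamma)I-\gamma\mathsf R\bar H\mathsf R$, where $\bar H$ is an average of Hessians of $V$. This operator lies between $0$ and $(1-\gamma/2)I$. The iterates $w_t$ started at 0 therefore converge to a fixed point.

Consequently $\Phi_t=\eta+\mathsf Rw_t$ converges to a solution $\Phi$ of (6). We use the smooth version given by the right side of (6). The construction commutes with isometries of the plane, which gives the stated invariance.

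**Dependence on the noise.** Put $H_t=\nabla^2V(\Phi_t)$ and $H=\nabla^2V(\Phi)$. Define $\mathsf T$ and $G$ from $H$ and Lebesgue measure. By the chain rule, $D_\psi\Phi_t=\mathsf R\mathsf T_t\psi$, where

$$\mathsf T_0=I,\qquad\mathsf T_{t+1}=\mathsf P_t\mathsf T_t+\gamma I,\qquad\mathsf P_t=(1-\gamma)I-\gamma\mathsf RH_t\mathsf R.$$

Since $\|\mathsf P_t\|\le1-\gamma/2$, we have $\|\mathsf T_t\|\le2$. Moreover,

$$\mathsf T_{t+1}-\mathsf T=\mathsf P_t(\mathsf T_t-\mathsf T)-\gamma\mathsf R(H_t-H)\mathsf R\mathsf T.$$

For fixed $\psi$, dominated convergence gives $\mathbb E\|(H_t-H)\mathsf R\mathsf T\psi\|^2\to0$. Hence $\mathbb E\|(\mathsf T_t-\mathsf T)\psi\|^2\to0$. By (G3), the coordinates of $\Phi(z)$ lie in $\mathbb D^{1,2}$, and

$$D_\psi\Phi(z)=\int r(z-y)(\mathsf T\psi)(y)\,dy.\tag{10}$$

**A correlation identity.** Let $F_1,F_2\in C^1(\mathbb R^p)$ have bounded gradients. Put $\Gamma(z)=\mathbb E[F_1(\Phi(0))F_2(\Phi(z))]$, $v_1=\nabla F_1(\Phi(0))$ and $v_2=\nabla F_2(\Phi(z))$. We claim that

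$$\nabla\Gamma(z)=-2\pi z\;\mathbb E\big[v_1^\top G(0,z)v_2\big].\tag{11}$$

This identity plays the role that supersymmetry has in [15].

By (10), the Malliavin derivatives of the two factors are $X_1=\mathsf Tr_0v_1$ and $X_2=\mathsf Tr_zv_2$. They satisfy

$$X_1=r_0v_1-\mathsf RH\mathsf RX_1,\qquad X_2=r_zv_2-\mathsf RH\mathsf RX_2.\tag{12}$$

So they have bounded Sobolev $H^1$ norms. By Lemma 1, both $X_j$ and $\mathsf RX_j$ decay exponentially.

The map $z\mapsto F_2(\Phi(z))$ is continuously differentiable in $L^2$, since its pathwise gradient is a stationary square-integrable field. Its $n$th chaos kernel has the form $f_n(y_1-z,\dots,y_n-z)$. Thus $\partial_{z_i}$ acts on this kernel as minus a sum of $n$ derivatives, one in each argument. Paired with a symmetric kernel, the $n$ terms are equal. The chaos formula in (G3) produces the same factor $n$, and so

$$\partial_i\Gamma(z)=-\mathbb E\langle X_1,\partial_iX_2\rangle.$$

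Let $\mathsf a=\partial_i+4\pi y_i$. Direct differentiation gives $\mathsf ar_z=4\pi z_ir_z$, and hence $\mathsf a\mathsf R\psi=4\pi\mathsf R(y_i\psi)$. Using (12),

$$\begin{aligned}2\langle X_1,\partial_iX_2\rangle&=\langle X_1,\mathsf aX_2\rangle-\langle\mathsf aX_1,X_2\rangle\\&=4\pi z_i\langle X_1,r_zv_2\rangle-4\pi\langle\mathsf RX_1,y_iH\mathsf RX_2\rangle+4\pi\langle y_iH\mathsf RX_1,\mathsf RX_2\rangle.\end{aligned}$$

The last two terms cancel because $H$ is symmetric. Since $\langle X_1,r_zv_2\rangle=v_1^\top G(0,z)v_2$, this proves (11).

**The marginal law.** Take $F_1$ compactly supported and $F_2=\partial_jV$, so that $v_2=H(z)e_j$. Integrating (11) in polar coordinates $z=s\vartheta$, and then by parts, gives

$$\int k(z)\,\mathbb E[v_1^\top G(0,z)H(z)e_j]\,dz=-\frac1{2\pi}\int_{|\vartheta|=1}\int_0^\infty e^{-\pi s^2}\partial_s\Gamma(s\vartheta)\,ds\,d\vartheta=\Gamma(0)-\int k\Gamma.$$

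By (G3), (10) and (8), it follows that

$$\mathbb E[F_1(\Phi(0))\eta_j(0)]=\mathbb E[v_1^\top G(0,0)e_j]=\mathbb E[\partial_jF_1(\Phi(0))]-\Gamma(0)+\int k\Gamma.$$

By (6), the left side also equals $\mathbb E[F_1(\Phi(0))\Phi_j(0)]+\int k\Gamma$. With $U=V+|\cdot|^2/2$, we obtain

$$\mathbb E\big[(\partial_jF_1-F_1\partial_jU)(\Phi(0))\big]=0.$$

Choose $F_1=e^U\chi$ with $\chi\in C_c^\infty$. Then $\mathbb E[(e^U\partial_j\chi)(\Phi(0))]=0$ for every $\chi$ and $j$. So $e^U$ times the law of $\Phi(0)$ has zero distributional gradient, and is a multiple of Lebesgue measure. Hence $\Phi(0)\sim\Pi_V$. ∎

### B.3 Proof of Proposition 2

Write $\theta^t=\theta^0+S^{1/2}w^t$, with $S$ acting on the grid index. Then (4) is gradient descent from $w^0=0$ on

$$\mathcal J(w)=\tfrac12|w|^2+\sum_{a\in\mathcal G}V\big(\theta_a^0+(S^{1/2}w)_a\big).\tag{13}$$

We have $\frac12I\preceq\nabla^2\mathcal J\preceq(1+4\kappa)I$. So $\mathcal J(w^t)$ decreases, $|w^t-w^\infty|\le e^{-\gamma t/2}|w^\infty|$, and

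$$|w^\infty|\le2|\nabla\mathcal J(0)|\le4\sqrt K\|\nabla V\|_\infty.$$

Since $|(S^{1/2}w)_a|\le\sqrt{S_{aa}}\,|w|=h|w|$, the first claim follows.

For $a\in\mathcal G$, put $\Delta_a=\theta_a^\infty-\Phi(a)$, and let $H(a)$ be the average of $\nabla^2V$ on the segment between these two points. Put $H=0$ off $\mathcal G$. Subtracting (6) from the fixed point equation of (4) gives

$$\Delta_a+h^2\sum_{y\in\mathcal G}k(a-y)H(y)\Delta_y=\mathcal Q(a)+h^2\sum_{y\in h\mathbb Z^2\setminus\mathcal G}k(a-y)g(y).$$

Let $G$ be the lattice Green function of this $H$. The second identity in (8) solves the system:

$$\Delta_a=\mathcal Q(a)-h^2\sum_{y\in\mathcal G}G(a,y)H(y)\mathcal Q(y)+h^2\sum_{y\in h\mathbb Z^2\setminus\mathcal G}G(a,y)g(y).$$

For $a\in\mathcal G_0$, every point in the last sum has $|y-a|\ge\rho$. Also,

$$h^2\sum_{y\in h\mathbb Z^2}e^{-\mu|y|/2}\le(h+4\sqrt2/\mu)^2\le90\kappa.$$

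The second claim now follows from the deterministic bound of Lemma 1 and the stationarity of $\mathcal Q$. ∎

### B.4 Proof of Proposition 3

**Scales.** For constants $c_2,c_3,c_4\ge2$, set

$$\text{(a)}\quad R_0=c_2(N+\sqrt\Lambda),\ \ \lambda=1;\qquad\qquad\text{(b)}\quad R_0=c_2\sqrt N\Lambda^2,\ \ \lambda=c_3R_0.$$

In both cases put

$$R=c_4\max(R_0,N\lambda),\qquad q=\log(m/R^2),\qquad\varepsilon_0=R\sqrt{q/m}.$$

We choose $c_2,c_3,c_4,c_0$ large, in that order. The implied constants in this proof do not depend on them or on $c_1\ge1$.

By (5) and $\Lambda\ge\log m\ge\log N$, we have $m/R^2\ge c_0'(N\lambda)^2\log(2N\lambda)$, where $c_0'\to\infty$ as $c_0\to\infty$. We may therefore assume that $q\ge4$, $e^q\ge8NCL$, $4R\le\sqrt m$ and $C\le m$. We may also assume that $N\lambda\varepsilon_0$ is below any given constant.

**A typical set.** For a training input $x_n$ and an output coordinate $j$, let $\beta^l=\partial f_j/\partial\phi(u^l)\in\mathbb R^m$. These vectors satisfy

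$$\beta^L=\frac{\sigma_W}{\sqrt m}(W^{L+1})^\top e_j,\qquad\beta^l=\frac{\sigma_W}{\sqrt m}(W^{l+1})^\top\big(\phi'(u^{l+1})\odot\beta^{l+1}\big).\tag{14}$$

Let $\mathcal E$ be the closed set on which

$$\max_{l\ge2}\|W^l\|\le3\sqrt m,\qquad\max_{n,j,l}|\beta^l|_q\le c\sqrt q\,m^{1/q-1/2},\qquad\sum_n|f(x_n,\theta)|^2\le cN.$$

For a large enough constant $c$, this set has prior probability at least $1/2$. The first condition is handled by (G2). For the second, condition on hidden layers that obey the first. Each $\beta_i^l$ is then a centred Gaussian of variance $\lesssim1/m$. Markov's inequality for $|\beta^l|_q^q$ bounds the failure probability by $NCLe^{-q}\le1/8$. The third condition follows from Markov's inequality and $\mathbb E|f|^2\lesssim1$.

**Derivatives near $\mathcal E$.** Write $\mathsf d(\theta)=\operatorname{dist}(\theta,\mathcal E)$. We claim that, at every training input,

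$$|f_j|\lesssim R,\qquad|\nabla f_j|\lesssim1,\qquad\|\nabla^2f_j\|\lesssim\varepsilon_0\qquad\text{when }\mathsf d(\theta)\le4R.\tag{15}$$

This region lies in the convex set $\mathcal O=\{\max_{l\ge2}\|W^l\|\le4\sqrt m\}$. Let dots denote derivatives along a unit direction in parameter space. On $\mathcal O$, induction in (7) and (14) gives $|\dot u^l|\lesssim1$ and $|\beta^l|\lesssim1$, for any $|x|\le\sqrt d$. This proves the first two bounds. Differentiating (7) twice gives

$$\ddot f_j=\sum_{l=1}^L\Big[\big\langle\beta^l,\phi''(u^l)\odot\dot u^l\odot\dot u^l\big\rangle+\frac{2\sigma_W}{\sqrt m}\Big\langle\frac{\partial f_j}{\partial u^{l+1}},\dot W^{l+1}\big(\phi'(u^l)\odot\dot u^l\big)\Big\rangle\Big].$$

Hence $\|\nabla^2f_j\|\lesssim m^{-1/2}+\max_l|\beta^l|_\infty$, a reduction due to Liu et al. [27].

Let $\bar\theta\in\mathcal E$ be nearest to $\theta$, and mark quantities at $\bar\theta$ with a bar. The vector $v=\phi'(u^l)-\phi'(\bar u^l)$ has $|v|\lesssim R$ and $|v|_\infty\lesssim1$. By Hölder's inequality,

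$$|v\odot\bar\beta^l|\le|v|^{1-2/q}|v|_\infty^{2/q}|\bar\beta^l|_q\lesssim R^{1-2/q}\sqrt q\,m^{1/q-1/2}=e\,\varepsilon_0.$$

So (14) gives $|\beta^L-\bar\beta^L|\lesssim\varepsilon_0$ and $|\beta^l-\bar\beta^l|\lesssim\varepsilon_0+|\beta^{l+1}-\bar\beta^{l+1}|$. Also $|\bar\beta^l|_\infty\le|\bar\beta^l|_q\lesssim\varepsilon_0$. Thus $|\beta^l|_\infty\lesssim\varepsilon_0$ for all $l$, which proves (15).

**A cutoff with dimension-free derivatives.** We use the regularisation of Lasry and Lions [28]. Put

$$\Upsilon_0(\theta)=\sup_y\big\{\tfrac12\mathsf d(y)^2-|y-\theta|^2\big\}.$$

Since $\mathsf d$ is 1-Lipschitz, $\mathsf d^2/2\le\Upsilon_0\le\mathsf d^2$. The function $\Psi(y)=(|y|^2-\mathsf d(y)^2)/2$ is convex, being a supremum of affine functions, and

$$\Upsilon_0(\theta)=|\theta|^2-\inf_y\big\{\Psi(y)+\tfrac12|y-2\theta|^2\big\}.$$

The Moreau envelope of a convex function is convex with 1-Lipschitz gradient. It follows that $\nabla\Upsilon_0$ is 2-Lipschitz.

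Convolve $\Upsilon_0$ with an even mollifier supported in the unit ball. The result is a smooth $\Upsilon\ge0$ with $|\Upsilon-\Upsilon_0|\le1$ and $\|\nabla^2\Upsilon\|\le2$, and therefore $|\nabla\Upsilon|^2\le4\Upsilon$. Let $\chi=\chi_0(\Upsilon/R^2)$, where $\chi_0$ is smooth, takes values in $[0,1]$, equals 1 on $(-\infty,2]$ and vanishes on $[3,\infty)$. Then

$$\chi=1\text{ on }\{\mathsf d\le R\},\qquad\chi=0\text{ on }\{\mathsf d\ge3R\},\qquad|\nabla\chi|\lesssim R^{-1},\qquad\|\nabla^2\chi\|\lesssim R^{-2}.$$

**The admissible potential.** In case (a), let $\bar\ell_n=\ell_n$. In case (b), obtain $\bar\ell_n$ by replacing each squared residual $s^2/2$ with a $C^2$ function that equals it for $|s|\le\lambda$. We take its second derivative to lie in $[0,1]$ and to vanish for $|s|\ge2\lambda$. In both cases

$$0\le\bar\ell_n\le\ell_n,\qquad|\nabla\bar\ell_n|\lesssim\lambda,\qquad0\preceq\nabla^2\bar\ell_n\preceq cI.$$

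Define

$$V(\theta)=\sum_n\bar\ell_n\big(\chi(\theta)f(x_n,\theta)\big),\qquad\mathcal A=\{\mathsf d<R_0\}.$$

By (15), $|\nabla(\chi f_j)|\lesssim1$ and $\|\nabla^2(\chi f_j)\|\lesssim R^{-1}+\varepsilon_0$ everywhere. Hence $\|\nabla V\|_\infty\lesssim N\lambda$, which is at most $\sqrt m$ for large $c_0$.

By the chain rule, $\nabla^2V$ is a positive semidefinite matrix of norm $\lesssim N$, plus a matrix of norm $\lesssim N\lambda(R^{-1}+\varepsilon_0)$. The latter norm is at most $1/30$ for large $c_4$ and $c_0$. So $V$ is admissible with $\kappa\lesssim N$, and $\gamma\le1/(1+4\kappa)$ for large $c_0$.

On $\mathcal A$ we have $\chi=1$ and $|f(x_n,\cdot)|\lesssim R_0$. Thus $V=\mathcal L$ there, once $c_3$ is large. Claim 3 holds because unit balls centred in $\mathcal A$ lie in $\mathcal O$.

**Claim 1.** Both $\mathcal L$ and $V$ are nonnegative and have prior mean $\lesssim N$. By Jensen's inequality, $\Pi$ and $\Pi_V$ have densities at most $e^{cN}$ with respect to the prior. By (G1), each gives $\mathcal A^c$ mass at most $e^{cN-R_0^2/2}$. This is at most $e^{-\Lambda}$ for large $c_2$.

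**Claim 2.** By (G1), with probability at least $1-Ke^{-\Lambda}$ we have $\mathsf d(\theta_a^0)\le\sqrt{2\Lambda}$ for all $a$. Work on this event and consider the iteration for $V$.

In case (a), induction in (4) gives $|\theta_a^t-\theta_a^0|\le4\|\nabla V\|_\infty\lesssim N$.

In case (b), we have $V(\theta_a^0)\lesssim N\Lambda$. Since (13) decreases along the iteration and $V\ge0$,

$$|\theta_a^t-\theta_a^0|^2\le2h^2\mathcal J(0)\lesssim(4\rho+1)^2N\Lambda\lesssim N\Lambda^4.$$

In both cases all iterates lie in $\mathcal A$ for large $c_2$. Since $\nabla V=\nabla\mathcal L$ on $\mathcal A$, the two iterations coincide. ∎

### B.5 Proof of Proposition 4

**Complex grid coordinates.** The functions $r$ and $k$ are entire, and the Gaussian field $\eta$ has an entire version. Since $\nabla V$ is bounded, (6) extends $\Phi$ to an entire function. Applying $D$ to (6) shows that (10) remains valid at complex points.

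Write $\Phi_\zeta=\Phi(\zeta,0)$ and $\eta_\zeta=\eta(\zeta,0)$. For $|\operatorname{Im}\zeta|\le1$,

$$|D_\psi\Phi_\zeta|\le2e^{2\pi}\|\psi\|,\qquad|\Phi_\zeta-\eta_\zeta|\le e^\pi\sqrt m.\tag{16}$$

Reflection about the line $z_1=\operatorname{Re}\zeta$ shows that $\Phi_\zeta$ has the same law as $\Phi_{\bar\zeta}=\overline{\Phi_\zeta}$.

Call $W^2,\dots,W^{L+1}$ and $b^{L+1}$ the *blocks* of a parameter vector. The real part of $\eta_\zeta$ has i.i.d. centred Gaussian entries of bounded variance, and so does its imaginary part. By (G2) and (16), there is an absolute constant $A$ such that each block of $\Phi_\zeta$ has expected operator norm at most $(A-1)\sqrt m$.

**A clipped network.** For complex parameters, define $\tilde u^l$ by (7) with two changes. Project each block, in Frobenius distance, onto the operator norm ball of radius $A\sqrt m$. Clip the imaginary part of each argument of $\phi$ to $[-1/B,1/B]$.

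Both operations are 1-Lipschitz and commute with conjugation. By induction, $\tilde u^l$ is globally Lipschitz in the parameters with constant $\lesssim1$, and it commutes with conjugation. Therefore $\operatorname{Im}\tilde u_i^l(x_n,\Phi_\zeta)$ has mean zero.

Consider the $O(m^2)$ fields $Y(\zeta)$ of the two forms

$$|\operatorname{Im}\tilde u_i^l(x_n,\Phi_\zeta)|,\qquad\big(\|\text{a block of }\Phi_\zeta\|-(A-1)\sqrt m\big)_+.$$

By (16) and (G4), there is a constant $c_5\ge1$ such that $\mathbb Ee^{Y(\zeta)^2/c_5}\le2$ for all of them, whenever $|\operatorname{Im}\zeta|\le1$.

Choose $T\in h(\mathbb Z+\frac12)$ with $\sqrt\Lambda\le T\le\sqrt\Lambda+1$. Let $\mathcal R(\varrho)$ be the open $\varrho$-neighbourhood of $[-T,T]$ in $\mathbb C$. For large $c_1$, Markov's inequality shows that the event

$$\Omega_0=\Big\{\sum_Y\int_{\mathcal R(1)}e^{Y^2/c_5}\le e^{2\Lambda}\Big\}$$

has probability at least $1-e^{-\Lambda}$. On $\Omega_0$, suppose that some $Y$ is subharmonic on $\mathcal R(\varrho)$, with $e^{-\Lambda}\le\varrho\le1$. Then so is $e^{Y^2/c_5}$, and the mean value inequality gives

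$$Y\le\tau:=\sqrt{5c_5\Lambda}\qquad\text{on }\mathcal R(\varrho/2).\tag{17}$$

**Removing the clipping.** Work on $\Omega_0$. The block fields are subharmonic everywhere, and $\tau\le\sqrt m$ by (5). By (17), the projections are inactive on $\mathcal R(1/2)$.

Put $\varrho_l=\frac12(8B\tau)^{1-l}$. For large $c_1$, we have $\varrho_{L+2}\ge e^{-\Lambda}$. Suppose that $\tilde u^l$ equals $u^l$ and is holomorphic on $\mathcal R(\varrho_l)$, as is true for $l=1$. Then $\operatorname{Im}u_i^l$ is harmonic there, and (17) bounds its modulus by $\tau$ on $\mathcal R(\varrho_l/2)$.

The interior gradient estimate for harmonic functions now bounds its gradient by $8\tau/\varrho_l$ on $\mathcal R(\varrho_l/4)$. Since it vanishes on the real axis, $|\operatorname{Im}u_i^l|\le1/B$ on $\mathcal R(\varrho_{l+1})$. So the clipping at layer $l$ is inactive there, and the induction continues.

After $L+1$ steps, all preactivations and outputs lie in $\mathbb S$ throughout $\mathcal R(\varrho_{L+2})$. On that set the parameter Jacobian of $f$ has norm $\lesssim1$, and $|f|\lesssim\sqrt m$. Therefore $\hat g(\zeta)=\nabla\mathcal L(\Phi_\zeta)$ is holomorphic on $\mathcal R(\varrho_{L+2})$, with $|\hat g|\lesssim N\sqrt m\le m^2$.

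**Quadrature on a line.** We use the classical contour argument for the trapezoidal rule [29]. Put $F(\zeta)=e^{-\pi\zeta^2}\hat g(\zeta)$ and $\varrho=\varrho_{L+2}/2$. Let $\partial_+$ and $\partial_-$ be the upper and lower halves of the positively oriented boundary of $[-T,T]+i[-\varrho,\varrho]$. The residue theorem gives

$$h\sum_{|jh|<T}F(jh)-\int_{-T}^TF=\int_{\partial_-}\frac{F(\zeta)\,d\zeta}{e^{2\pi i\zeta/h}-1}-\int_{\partial_+}\frac{F(\zeta)\,d\zeta}{e^{-2\pi i\zeta/h}-1}.$$

On the horizontal sides, the denominators have modulus at least $e^{2\pi\varrho/h}-1$. Since $\varrho\gtrsim\Lambda^{-(L+1)/2}$, we have $\varrho/h\ge\Lambda$ for large $c_0$. On the vertical sides the exponentials are negative reals, and $|F|\lesssim m^2e^{-\pi T^2}$. The displayed difference is therefore $O(m^2e^{-\Lambda})$ on $\Omega_0$.

Let $\nu_0(ds)=e^{-\pi s^2}ds$ and $\nu_h=h\sum_je^{-\pi j^2h^2}\delta_{jh}$. Their masses are 1 and at most 2. Put $\mathcal Q_1=\int g(s,0)\,(\nu_0-\nu_h)(ds)$. Three further terms enter $\mathbb E|\mathcal Q_1|$.

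- The event $\Omega_0^c$ contributes $O(\sqrt m\,e^{-\Lambda})$, since $|g|\le\sqrt m$.
- The range $|s|>T$ contributes $O(\sqrt m\,e^{-\Lambda})$ for the same reason.
- Replacing $g(s,0)$ by $\hat g(s)$ on $\Omega_0$ contributes $O(m^2e^{-\Lambda})$. Indeed, they differ only if $\Phi_s\notin\mathcal A$. For each $s$, this has probability at most $e^{-\Lambda}$ by Propositions 1 and 3.

Thus $\mathbb E|\mathcal Q_1|\lesssim m^2e^{-\Lambda}$.

**Quadrature in the plane.** We have

$$\nu_0\otimes\nu_0-\nu_h\otimes\nu_h=(\nu_0-\nu_h)\otimes\nu_0+\nu_h\otimes(\nu_0-\nu_h).$$

The law of $g$ is invariant under translations and under swapping the coordinates. Hence $\mathbb E|\mathcal Q(0)|\le3\,\mathbb E|\mathcal Q_1|$. ∎

### B.6 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Take $V$ from Proposition 3, and write $\theta_a^{t,V}$ for its iterates. For large $c_1$ we have $\Lambda\ge2+\log\kappa$, so $e^{-\mu\rho/2}\le e^{-\Lambda}$. Since $\kappa\lesssim N\le m$, Propositions 2 and 4 give

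$$\mathbb E\max_{a\in\mathcal G_0}\ \sup_{t\ge2\Lambda/\gamma}|\theta_a^{t,V}-\Phi(a)|\lesssim Km^6e^{-\Lambda}.\tag{18}$$

By Proposition 1, $\Phi(a)\sim\Pi_V$. The measures $\Pi$ and $\Pi_V$ have the same conditional law on $\mathcal A$. By claim 1 of Proposition 3, their total variation distance is at most $e^{-\Lambda}$. After enlarging the probability space, we can choose $\theta_a^\star\sim\Pi$ with $\mathbb P(\theta_a^\star\ne\Phi(a))\le e^{-\Lambda}$ for each $a$.

By claim 2, $\theta^{t,V}=\theta^t$ for all $t$, outside an event of probability $Ke^{-\Lambda}$. Apply Markov's inequality to (18) at level $\epsilon/c$, where $c\ge1$ bounds the Lipschitz constant in claim 3. Both conclusions of the theorem then hold outside an event of probability $\lesssim Km^6e^{-\Lambda}/\epsilon$.

Finally, $K\le81c_0^2\Lambda^{L+6}$ and $e^{-\Lambda}=(\epsilon/m)^{c_1}$. This probability is therefore at most $\epsilon$ once $c_1$ is large. ∎

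*Proof of Corollary 1.* With the data fixed and $\epsilon=1/m$, condition (5) holds for large $m$. By Theorem 1, it suffices to consider the outputs under $\Pi$. Their joint law on the training and test inputs is the prior law reweighted by $\exp(-\sum_n\ell_n)$. This weight is bounded, continuous and positive. The prior law converges weakly to that of $\mathcal{GP}(0,\mathcal K)$ [18], so the reweighted law converges to the corresponding posterior. ∎
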